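# Limits of Signal Compression with Predictor-Specific Bases in Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear regression of a functional response on $Q$ functional predictors. The signal compression method of Luo and Qi (2017) finds the best $K$-term expansions of the coefficient functions when they share one basis for the response. We ask how well one can do when each has its own basis. Compressing the signal of each predictor separately gives an excess prediction error within a factor $\kappa$ of the optimum, where $\kappa$ is the condition number of the correlation between predictors. We prove that, for every fixed $Q\ge5$ and every large fixed $\kappa$, no polynomial-time algorithm improves this factor by more than an absolute constant unless P = NP. This holds even if the algorithm may use a small fixed fraction of extra components. For four predictors, the unavoidable factor is at least of order $\kappa^{1/2}$. For three, it is at least $\kappa^{1/3-\epsilon}$ when $\kappa$ may grow polynomially with the dimension, so no constant factor is attainable. All the lower bounds are worst-case statements in which $K$ and the dimension grow.

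## 1 Introduction

Regression models with several functional predictors are usually fitted by reducing each curve to a few scalar scores; see Ramsay and Silverman (2005) for background. We study the model

$$Y(t)=\beta_0(t)+F(t)+\varepsilon(t),\qquad F(t)=\sum_{q=1}^Q\int\beta_q(t,s)X_q(s)\,ds, \tag{1.1}$$

where the predictors are centered and possibly correlated, and the centered noise is independent of them.

Luo and Qi (2017) obtain $K$-term expansions of the $\beta_q$ from the Karhunen–Loève expansion of the signal $F$. Their method, signal compression, is a functional form of reduced-rank regression (Izenman, 1975), and its optimality is characterized by an eigenvalue problem. Their Section 2.3 states that it has the smallest prediction error among all expansions $\sum_{k\le K}\xi_k(t)\zeta_{kq}(s)$, in which the functions $\xi_k$ are common to the predictors. A natural improvement is to allow predictor-specific bases,

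$$\tilde\beta_q(t,s)=\sum_{k=1}^K\xi_{kq}(t)\zeta_{kq}(s),\qquad 1\le q\le Q. \tag{1.2}$$

This extracts the same number of scores from each predictor and can be much more accurate. For example, the coefficient functions in their Simulation 4 have exactly the form (1.2) with $K=3$, while an exact common basis needs up to $3Q$ terms.

Expansions of this kind appear in several fields. Velu (1991) studied regression with separate ranks for two sets of regressors. Li et al. (2019) proposed a nuclear norm relaxation for many sets, and Huang and Tsay (2024) proposed a greedy method. In signal processing, finding the best expansion is the problem of the distributed Karhunen–Loève transform, usually treated by alternating optimization (Gastpar et al., 2006; Schizas et al., 2007).

Less is known about what such algorithms can guarantee. Luo, Giannakis and Zhang (2005) showed that a sensor design problem of this type is NP-hard in general. There are related hardness results for weighted low-rank approximation (Gillis and Glineur, 2011), optimization over subspaces (Lai et al., 2024), and selection among many scalar predictors (Foster et al., 2015). To our knowledge, no published result determines the order of the best approximation factor for (1.2), or excludes every constant factor, when the number of predictors is fixed.

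In this paper, we determine that order for every $Q\ge5$, assuming P ≠ NP. It is the condition number $\kappa$ defined in (2.2), and it is attained by applying signal compression to one predictor at a time. We also show that three predictors already rule out every constant factor.

The difficulty is that a fixed number of predictors offers no evident discrete choice. There are only $Q$ rank constraints, and any one of them alone is handled by a singular value decomposition. We encode a Boolean formula in five rank constraints on a single matrix. To lose only a constant against $\kappa$, the encoding must withstand three things at once: errors of constant relative size, low-rank errors of any size, and very large matrices that pose as approximate solutions.

Section 2 states the results, Section 3 describes the constructions, and Section 4 discusses their scope. Complete proofs are in the supplementary material that follows.

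## 2 Signal compression with predictor-specific bases

### 2.1 Upper bounds from signal compression

Represent the response and each predictor by at most $N$ orthonormal basis functions, such as Fourier functions. Then $X_q$ is a random vector and $\beta_q$ is a matrix $M_q$. Write $M=[M_1,\dots,M_Q]$, and assume that the covariance matrix $\Sigma$ of the stacked predictor vector $X$ is positive definite. We call $(M,\Sigma)$ a *model*.

An expansion (1.2) is a matrix $L=[L_1,\dots,L_Q]$ whose blocks have rank at most $K$. Its excess prediction error, and the best such error, are

$$\mathcal R(L)=\operatorname{tr}\{(M-L)\Sigma(M-L)^\top\},\qquad \mathcal R_K=\min\{\mathcal R(L):\operatorname{rank}L_q\le K\text{ for all }q\}. \tag{2.1}$$

The signal variance is $E\|F\|^2=\mathcal R(0)$. For $Q=1$, $\mathcal R_K$ is the truncation error $\sum_{k>K}\sigma_k^2$ of Luo and Qi (2017).

Let $\Sigma_0$ be the block diagonal part of $\Sigma$, with one block for each predictor. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$, and define

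$$\kappa(\Sigma)=\lambda_{\max}/\lambda_{\min}. \tag{2.2}$$

This measures collinearity between predictors and is unaffected by the decay of eigenvalues within a predictor. For the equicorrelated curves in the simulations of Luo and Qi (2017), it equals $\{1+(Q-1)\rho\}/(1-\rho)$, where $\rho$ is the correlation.

Let $L^{\rm sep}$ be obtained by compressing each signal $M_qX_q$ separately to $K$ components. The following elementary bounds are our benchmarks.

**Theorem 2.1.** *For every model and every $K$:*

*(a) $\mathcal R(L^{\rm sep})\le\kappa(\Sigma)\,\mathcal R_K$.*

*(b) Signal compression with a common basis of $QK$ components has error at most $\mathcal R_K$.*

### 2.2 Lower bound for five or more functional predictors

An algorithm is given rational matrices $M,\Sigma$ and an integer $K$, and returns a rational matrix $L$. Thus it knows the true model.

**Theorem 2.2.** *There is an absolute constant $c\in(0,1)$ with the following property. Fix integers $Q\ge5$ and $\kappa\ge1/c$. Among models with $Q$ predictors, $\kappa(\Sigma)\le\kappa$ and $E\|F\|^2\le\kappa^2K$, it is NP-hard to distinguish between*

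$$\mathcal R_K\le K\qquad\text{and}\qquad \mathcal R_{\lfloor(1+c)K\rfloor}>c\kappa K.$$

*Hence, unless P = NP, no polynomial-time algorithm always returns $L$ with $\operatorname{rank}L_q\le(1+c)K$ for all $q$ and $\mathcal R(L)\le c\kappa\,\mathcal R_K$ on these models.*

Together with Theorem 2.1(a), this shows that separate compression is optimal up to an absolute constant. The errors involved are not negligible: $c\kappa K$ is at least a fraction $c/\kappa$ of the signal variance, in every dimension.

Theorem 2.3 of Luo and Qi (2017) bounds the excess prediction error by the best truncation error plus a term that vanishes with the sample size $n$. The next result excludes an efficient analogue for (1.2) with constants polynomial in $N$.

**Corollary 2.3.** *Fix $Q$ and $\kappa$ as in Theorem 2.2, and fix $a,b>0$. Consider noise-free models $Y=MX$ with $\kappa(\Sigma)\le\kappa$, $\Sigma\succeq I/N$, and with the Euclidean norms of $M$ and $X$ at most $N$. Suppose that a polynomial-time estimator, given $K$ and $n$ independent observations from any such model, returns with probability at least $2/3$ an estimate satisfying*

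$$\operatorname{rank}\hat L_q\le(1+c)K\ \text{ for all }q,\qquad \mathcal R(\hat L)\le\tfrac12c\kappa\,\mathcal R_K+N^an^{-b}.$$

*Then NP = RP; that is, NP has randomized polynomial-time algorithms.*

The obstacle is only computational. In this class, the sample second-moment matrix has mean squared Frobenius error at most $N^4/n$. So the empirical risk is uniformly within a factor $1+O_P(N^3n^{-1/2})$ of $\mathcal R$, and exact rank-constrained least squares is nearly optimal with polynomially many observations.

### 2.3 Lower bounds for three and four functional predictors

**Theorem 2.4.** *Assume P ≠ NP.*

*(a) There is an absolute constant $c>0$ such that the following holds for $Q=4$ and every fixed integer $\kappa\ge c^{-2}$. On models with $\kappa(\Sigma)\le\kappa$, no polynomial-time algorithm always returns $L$ with $\operatorname{rank}L_q\le(1+c)K$ and $\mathcal R(L)\le c\kappa^{1/2}\mathcal R_K$.*

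*(b) Let $Q=3$, $a>0$ and $0<\epsilon<1/3$. No polynomial-time algorithm always returns $L$ with $\operatorname{rank}L_q\le K$ and*

$$\mathcal R(L)\le N^a\,\kappa(\Sigma)^{1/3-\epsilon}\,\mathcal R_K.$$

*This holds even when $\kappa(\Sigma)$ is bounded by a polynomial in $N$ that depends on $a$ and $\epsilon$.*

With three predictors, therefore, no guarantee can be both independent of the collinearity and polynomial in the dimension.

## 3 Construction of the hard models

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $A^+$ for the pseudoinverse. The symbol $\lesssim$ hides an absolute constant. For a matrix $E$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put

$$\delta_k(E)^2=\sum_{i>k}\sigma_i^2,\qquad \tau_k(E)=\sum_{i>k}\min(\sigma_i^2,1)=\min_{j\ge0}\{j+\delta_{k+j}(E)^2\}. \tag{3.1}$$

Here $\delta_k$ is the distance to the matrices of rank at most $k$. The quantity $\tau_k$ also tolerates a few arbitrarily large singular values.

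### 3.1 From rank constraints to regression models

A *rank system* for an unknown $p\times p'$ matrix $Z$ is a list of constraints

$$\operatorname{rank}E_q(Z)\le k_q,\qquad E_q(Z)=A_qZB_q-C_q,\qquad 1\le q\le Q.$$

The data are rational, and $A_q$ has full row rank, which is at least $k_q$. Each constraint can be simulated by one predictor.

**Lemma 3.1.** *Take a rank system with $\|B_q\|_{\rm op}\le\omega$, where $\omega\ge1$, and positive integers $h,\theta$. Put $K=p$ and $\nu=\sum_q\|A_q^+C_q\|^2$. In polynomial time one can construct a model with $Q$ predictors such that:*

*(a) $\kappa(\Sigma)\le2Q^2\omega^2h^2$, $\ \mathcal R_K\le h^2\nu$, and $\mathcal R(0)\le h^2(\nu+QK\theta^2)$.*

*(b) If $Z$ solves the system, then $\mathcal R_K\le\|Z\|^2$.*

*(c) For every integer $r\ge0$, there is $Z$ with $\|Z\|^2\le\mathcal R_{K+r}$ and, for all $q$,*

$$\delta_{k_q+r+r'}(E_q(Z))^2\le 3\|A_q\|_{\rm op}^2\,\mathcal R_{K+r}/h^2,\qquad r'=\lfloor16(\nu+\omega^2\mathcal R_{K+r})/\theta^2\rfloor.$$

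Some linear equations can be imposed without an extra predictor, at the price of more collinearity. A *chain of length $J$* is a consistent set of rational equations $A'_jZB'_j=C'_j$, $0\le j\le J$, in which the ranges of the $B'_j$ increase with $j$ and $B'_J=I$.

**Lemma 3.2.** *Take a rank system with $Q$ constraints, a chain of length $J$, and a positive integer $h$. Suppose that all $A_q,B_q,A'_j,B'_j$ have operator norm at most $\omega$, where $\omega\ge1$. In polynomial time one can construct a model with $Q$ predictors and $\kappa(\Sigma)\le2Q^2\omega^2h^{2J+2}$ such that, for $K=p$:*

*(a) If $Z$ solves both the system and the chain, then $\mathcal R_K\le\|Z\|^2$.*

*(b) For every integer $r\ge0$, there is $Z$ for which every $\delta_{k_q+r}(E_q(Z))$ and every $\|A'_jZB'_j-C'_j\|$ is at most $2\omega^2\mathcal R_{K+r}^{1/2}/h$.*

### 3.2 Five constraints that encode a formula

The main technical step is a test that forces a matrix to represent a Boolean vector. It needs no bound on the norm of the matrix.

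**Lemma 3.3.** *Given $m$, one can construct in time polynomial in $m$ an integer $d$ and signed permutation matrices $U_1,\dots,U_7$ of order $\ell=md$ with the following properties. They commute with $D(x)=\operatorname{diag}(x)\otimes I_d$ for all $x\in\mathbb R^m$. For every $\ell\times\ell$ matrix $V$, there is $x\in\{0,1\}^m$ such that*

$$\tau_0(V-D(x))\lesssim\tau_\ell(\operatorname{diag}(V,V-I))+\sum_{i=1}^7\tau_0(U_iV-VU_i). \tag{3.2}$$

The proof draws on two known ideas. Applying Kazhdan's property (T) to the projection onto a subspace is the method of Lubotzky and Zelmanov (2008) for dimension expanders. Balancing a matrix by optimizing a log-determinant is in the tradition of Barthe (1998) and Forster (2002). Here we balance by contractions only, so that errors are never magnified.

**Lemma 3.4.** *There are absolute constants $\omega\ge1$ and $c_1>0$ for which the following holds. Consider rank systems with five constraints, $k_1=\dots=k_4=0$, $C_1=\dots=C_4=0$, $\nu\le p$, and all $A_q,B_q$ of operator norm at most $\omega$. It is NP-hard to distinguish between:*

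*(i) the system has a solution with $\|Z\|^2\le p$;*

*(ii) every $Z$ satisfies $\sum_q\tau_{k_q}(E_q(Z))\ge c_1p$.*

Four of the constraints make copies of one matrix, and the fifth tests the copies. This is a quantitative use of the classical theory of subspace systems. Four subspaces can be classified (Gelfand and Ponomarev, 1972), while five can encode any finite-dimensional algebra (Brenner, 1967).

## 4 Discussion

We have shown how far the optimality of signal compression can be extended from common bases to predictor-specific ones. Separate compression loses at most a factor $\kappa$. For $Q\ge5$, every polynomial-time method loses a factor of this order on some models, unless P = NP. This covers alternating, greedy and convex methods whenever they run in polynomial time and respect the bound on the number of components.

The results do not conflict with good performance on typical data or for small $K$. The constant $c$ is small, and we have not tried to optimize it.

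We do not know whether the exponents $1/3$ and $1/2$ in Theorem 2.4 are optimal, and our lower bounds do not cover two predictors. We also do not know how many components, between $(1+c)K$ and $QK$, are needed to remove the dependence on $\kappa$.

## Supplementary material

### A.I Proof of Theorem 2.1

Let $\mathcal R^0$ be (2.1) with $\Sigma_0$ in place of $\Sigma$. It is the sum of the errors for the individual signals, so $L^{\rm sep}$ minimizes it under the rank constraints. For every feasible $L$,

$$\mathcal R(L^{\rm sep})\le\lambda_{\max}\mathcal R^0(L^{\rm sep})\le\lambda_{\max}\mathcal R^0(L)\le\kappa(\Sigma)\mathcal R(L).$$

For (b), every feasible $L$ has rank at most $QK$. Compression with a common basis of that size minimizes $\mathcal R$ over all matrices of rank at most $QK$. ∎

### A.II Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Let $a_q$ be the number of rows of $A_q$, so that $k_q\le a_q\le p$. The matrix $\Pi_q=\operatorname{diag}(A_q^+A_q,I_{p+k_q-a_q},0)$, of order $2p$, is an orthogonal projection of rank $p+k_q$. Let $\tilde C_q$ be $A_q^+C_q$ followed by $p$ zero rows. Define

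$$M_q=[\tilde C_q,\ \theta(I-\Pi_q)],\qquad B=[B_1,0,\dots,B_Q,0],\qquad\Sigma=(B^\top B+h^{-2}I)^{-1},$$

where each zero block of $B$ has $2p$ columns.

The ridge identity $\operatorname{tr}(E\Sigma E^\top)=\min_{\tilde Z}\{\|\tilde Z\|^2+h^2\|E-\tilde ZB\|^2\}$ gives

$$\mathcal R_{K+r}=\min_{\tilde Z}\Big\{\|\tilde Z\|^2+h^2\sum_q\delta_{K+r}\big([G_q,\theta(I-\Pi_q)]\big)^2\Big\},\qquad G_q=\tilde C_q-\tilde ZB_q. \tag{A.1}$$

(a) The ordinary condition number of $\Sigma$ is at most $2Q\omega^2h^2$, so $\Sigma_0\preceq2Q\omega^2h^2\Sigma$. Also $\Sigma\preceq Q\Sigma_0$. This proves the first bound. The second follows by taking $\tilde Z=0$ in (A.1), and the third from $\Sigma\preceq h^2I$.

(b) Let $\tilde Z$ be $Z$ followed by $p$ zero rows. Then $\Pi_qG_q$ has rank at most $k_q$. Hence $[G_q,\theta(I-\Pi_q)]$ has rank at most $k_q+(p-k_q)=K$.

(c) Let $\tilde Z$ attain (A.1), and let $Z$ be its upper half. Fix $q$ and drop the subscript. Put $\delta=\delta_{K+r}([G,\theta(I-\Pi)])$, so that $\delta\le\|G\|$ and $\delta^2\le\mathcal R_{K+r}/h^2$. Since $[A,0]\Pi G=-E(Z)$, it suffices to prove

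$$\delta_{k+r+r'}(\Pi G)\le\sqrt3\,\delta. \tag{A.2}$$

This is trivial for $r\ge p$. Otherwise, there is $W$ with $p-r$ orthonormal rows such that
$$\|WG\|^2+\theta^2\|W(I-\Pi)\|^2=\delta^2.$$
The matrix $W(I-\Pi)$ has $r_1\le4\|G\|^2/\theta^2$ singular values above $1/2$. Rotate the rows of $W$ and delete the corresponding $r_1$ rows, so that $W\Pi W^\top\succeq\frac34I$. Then $W'=(W\Pi W^\top)^{-1/2}W\Pi$ has $p-r-r_1$ orthonormal rows in the range of $\Pi$.

Write $G=G'+G''$, where $\|G'\|_{\rm op}\le\theta/2$ and $G''$ has rank $r_2\le4\|G\|^2/\theta^2$. The matrix

$$W\Pi G+W(I-\Pi)G''=WG-W(I-\Pi)G'$$

has norm at most $3\delta/2$. Therefore $\delta_{r_2}(W'G)\le\sqrt3\,\delta$. Finally, $\Pi-W'^\top W'$ has rank $k+r+r_1$, and $r_1+r_2\le r'$ because $\|G\|^2\le2\nu+2\omega^2\mathcal R_{K+r}$. This proves (A.2). ∎

**Proof of Lemma 3.2.** Let $Z_0$ be the minimum-norm solution of the chain. Let $P_j$ be the orthogonal projection onto the sum of the row spaces of $A'_j,\dots,A'_J$, and $P'_j$ that onto the range of $B'_j$. With $P_{-1}=I$, $P_{J+1}=0$ and $P'_{-1}=0$, put

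$$\Lambda=\sum_{i=0}^{J+1}h^i(P_{i-1}-P_i),\qquad\Theta=\sum_{j=0}^Jh^{-j}(P'_j-P'_{j-1}),\qquad Z'=\Lambda(Z-Z_0)\Theta.$$

Split $Z-Z_0$ into the mutually orthogonal blocks
$$\Delta_{ij}=(P_{i-1}-P_i)(Z-Z_0)(P'_j-P'_{j-1}).$$
Then $\|Z'\|^2=\sum h^{2(i-j)}\|\Delta_{ij}\|^2$.

If $Z$ solves the chain, the nesting of the ranges gives $P_j(Z-Z_0)P'_j=0$ for all $j$. So $\Delta_{ij}=0$ for $i>j$, and $\|Z'\|\le\|Z-Z_0\|\le\|Z\|$. For an arbitrary $Z$,

$$\|A'_jZB'_j-C'_j\|\le\omega^2\|P_j(Z-Z_0)P'_j\|\le\omega^2\|Z'\|/h.$$

In the variable $Z'$, the rank system has left factors $A_q\Lambda^{-1}$ and right factors $\Theta^{-1}B_q$. Their operator norms are at most $\omega$ and $h^J\omega$, respectively. Apply Lemma 3.1 to this system, choosing $\theta$ so large that $r'=0$. By Lemma 3.1(a), such a $\theta$ has polynomially many digits. Both claims follow. ∎

### A.III Proof of Lemma 3.3

We use three properties of $\tau_k$. The first two follow from (3.1):

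$$\tau_k(E+E')\le2\tau_k(E)+2\tau_0(E'),\qquad\tau_k(AEB)\le\max(1,\|A\|_{\rm op}^2\|B\|_{\rm op}^2)\,\tau_k(E). \tag{A.3}$$

For the third, suppose that $E$ has $\ell$ singular values of size at least $1/2$. Truncating all singular values at $1/2$ shows that

$$\tau_0(E')\le4\,\tau_\ell(\operatorname{diag}(E,E')). \tag{A.4}$$

We first construct the $U_i$. Let $\mathcal D=\{D(x):x\in\mathbb R^m\}$.

**Lemma A.1.** *One can construct in polynomial time an integer $d$ and signed permutation matrices $U_1,\dots,U_7$ of order $md$, commuting with $\mathcal D$, such that every matrix $S$ satisfies*
$$\operatorname{dist}(S,\mathcal D)^2\lesssim\sum_i\|U_iS-SU_i\|^2.$$

*Proof.* We use property (T) of $SL_3(\mathbb Z)$ (Kazhdan, 1967; Shalom, 1999) in the following form. In every orthogonal representation, the squared distance from a vector $y$ to the invariant vectors is $\lesssim\sum_g\|gy-y\|^2$, where $g$ ranges over the six elementary matrices $I+e_ie_j^\top$, $i\ne j$.

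Choose a prime $w$ such that $d=w^2+w+1$ is at least $8\log(m+2)$ and is $O(\log(m+2))$. The group acts 2-transitively on the $d$ points of the projective plane over $\mathbb F_w$. Let $\pi_1,\dots,\pi_6$ be the permutation matrices of the elementary matrices, and put $U_i=I_m\otimes\pi_i$.

By Hoeffding's inequality, at most $2^de^{-d/8}$ words of $\{\pm1\}^d$ lie within Hamming distance $d/4$ of a given word. So a greedy search, in time $2^{O(d)}$, finds words $z_1,\dots,z_m$ at distance at least $d/4$ from each other and from $\pm\mathbf1$. Let $U_7$ be the diagonal matrix with diagonal $(z_1,\dots,z_m)$.

Let $S^\circ$ be the orthogonal projection of $S$ onto the matrices commuting with $U_1,\dots,U_6$. Property (T), applied to conjugation, gives
$$\|S-S^\circ\|^2\lesssim\sum_{i\le6}\|U_iS-SU_i\|^2.$$
By 2-transitivity, each $d\times d$ block of $S^\circ$ is constant on its diagonal and constant off its diagonal.

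Taking the commutator with $U_7$ multiplies entry $(i,j)$ of block $(u,v)$ by $z_u(i)-z_v(j)$. In each row of a block, this factor is $\pm2$ on at least $d/4-1\ge(d-1)/8$ off-diagonal entries. If $u\ne v$, it is also $\pm2$ on at least $d/4$ diagonal entries. Hence
$$\operatorname{dist}(S^\circ,\mathcal D)^2\le2\|U_7S^\circ-S^\circ U_7\|^2,$$
and the triangle inequality completes the proof. ∎

Next, let $P(V)$ be the orthogonal projection onto the graph $\{(y,Vy):y\in\mathbb R^\ell\}$. Taking orthonormal bases of one graph and of the complement of the other gives

$$\|P(V_1)-P(V_2)\|^2=2\big\|(I+V_1V_1^\top)^{-1/2}\Delta\,(I+V_2^\top V_2)^{-1/2}\big\|^2,\qquad\Delta=V_2-V_1.$$

The matrix on the right is a contraction, and its singular values are at most those of $\Delta$. Thus

$$\|P(V_1)-P(V_2)\|^2\le2\tau_0(V_1-V_2). \tag{A.5}$$

If $\|V_2\|_{\rm op}\le4$, then $I+V_2^\top V_2\preceq17I$ and $I+V_1V_1^\top\preceq33(I+\Delta\Delta^\top)$. In that case we also have

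$$\tau_0(V_1-V_2)\lesssim\|P(V_1)-P(V_2)\|^2. \tag{A.6}$$

Now let $e$ denote the right side of (3.2).

*Step 1: balancing.* For $\alpha,\alpha'\in(-\infty,0]^m$, put
$$V'=D(\exp(\alpha/2))\,V\,D(\exp(\alpha'/2)),$$
with exponentials taken entrywise. Choose $\alpha,\alpha'$ to minimize

$$\log\det(I+V'^\top V')-0.9\,d\sum_v(\alpha_v+\alpha'_v).$$

A minimizer exists because the first term is nonnegative and the second is coercive on this orthant.

Let $P=P(V')$. Among its four $\ell\times\ell$ blocks $P_{ab}$, we have $P_{11}=(I+V'^\top V')^{-1}$ and $P_{22}=V'V'^\top(I+V'V'^\top)^{-1}$. Let $T_v$ be the symmetric $2\times2$ matrix whose $(a,b)$ entry is $1/d$ times the trace of the $v$th diagonal block of $P_{ab}$.

The derivatives of the log-determinant in $\alpha_v$ and $\alpha'_v$ are $d(T_v)_{22}$ and $d\{1-(T_v)_{11}\}$. The first-order conditions therefore give

$$(T_v)_{11}\ge0.1,\qquad(T_v)_{22}\le0.9. \tag{A.7}$$

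Put $\rho_v=\exp\{(\alpha_v+\alpha'_v)/2\}$. If $\rho_v<1$, at least one inequality in (A.7) is an equality.

*Step 2: the balanced matrix is nearly diagonal.* The scaling matrices are contractions that commute with $U_i$. Also, conjugating $P$ by $\operatorname{diag}(U_i,U_i)$ gives $P(U_iV'U_i^\top)$. By (A.3) and (A.5),
$$\sum_{i,a,b}\|U_iP_{ab}-P_{ab}U_i\|^2\le2e.$$

Let $\bar P$ be obtained by projecting each $P_{ab}$ onto $\mathcal D$. Lemma A.1 gives $\|P-\bar P\|^2\lesssim e$. After reordering coordinates, $\bar P=\bigoplus_vT_v\otimes I_d$.

Round the eigenvalues of $T_v$ to $0$ or $1$ to obtain a projection $R_v$. Then $\bigoplus_vR_v\otimes I_d$ is a nearest orthogonal projection to $\bar P$, so

$$d\sum_v\|T_v-R_v\|^2\le\|\bar P-P\|^2\lesssim e.$$

Call $v$ good if $\|T_v-R_v\|\le1/30$. The number of other indices is $\lesssim e/d$.

For good $v$, (A.7) excludes $R_v=0$ and $R_v=I$, and gives $(R_v)_{11}\ge1/15$. So $R_v$ projects onto the line through some $(1,y_v)$ with $|y_v|\le4$. If also $\rho_v<1$, the equality in (A.7) gives $1/(1+y_v^2)\le2/15$, and hence $|y_v|\ge2$.

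Put $y_v=2$ for the indices that are not good. Then $\|P-P(D(y))\|^2\lesssim e$, and (A.6) gives

$$\tau_0(V'-D(y))\lesssim e. \tag{A.8}$$

*Step 3: little balancing was needed.* The matrix $\operatorname{diag}(V',V'-D(\rho))$ is obtained from $\operatorname{diag}(V,V-I)$ by multiplying by contractions. By (A.3) and (A.8),

$$\tau_\ell\big(\operatorname{diag}(D(y),D(y-\rho))\big)\lesssim e.$$

For each $v$, the larger of $|y_v|$ and $|y_v-\rho_v|$ is at least $1/2$. Let $\mu_v$ be the smaller. By (A.4), $d\sum_v\min(\mu_v^2,1)\lesssim e$.

If $\rho_v<1$, then $\mu_v\ge1$. So there are $\lesssim e/d$ such indices, and $\operatorname{rank}(V-V')\lesssim e$. If $\rho_v=1$, then $\mu_v$ is the distance from $y_v$ to $\{0,1\}$. Rounding $y$ therefore gives $x\in\{0,1\}^m$ with $\tau_0(D(y)-D(x))\lesssim e$. Combining these two bounds with (A.8) proves (3.2). ∎

### A.IV Proof of Lemma 3.4

We use the following form of the PCP theorem (Feige, 1998, Proposition 2.1.2). Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fixed positive fraction of the clauses.

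*From formulas to equations.* Give each clause two new Boolean variables, and require that the sum of its three literals minus these two variables equal one. After adding zero rows, we obtain an integer system $\Gamma x=g$. Here $\Gamma\in\{0,\pm1\}^{m\times m}$ has at most five nonzero entries in each row and column, and $|g_i|\le2$.

A satisfiable formula gives a solution in $\{0,1\}^m$. In the other case, every Boolean vector violates at least $\gamma m$ equations, for an absolute $\gamma>0$.

By König's edge-coloring theorem, $\Gamma=\Gamma_1+\dots+\Gamma_5$, where the $\Gamma_i$ are signed partial permutation matrices. Take $d,\ell,U_i$ from Lemma 3.3 and define, with entrywise absolute values,

$$\Phi(V)=\sum_{i=1}^5(\Gamma_i\otimes I_d)\,V\,(|\Gamma_i|^\top\otimes I_d)-D(g).$$

Then $\Phi(D(x))=D(\Gamma x-g)$.

*The fifth constraint.* Put

$$\mathcal E(V)=[U_1V-VU_1,\dots,U_7V-VU_7,\Phi(V)],\qquad H(V)=\operatorname{diag}(V,V-I,\mathcal E(V)).$$

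The matrix $V$ occurs 21 times in $H(V)$, each time multiplied on both sides by contractions. Hence
$$H(V)=A_5(I_{21}\otimes V)B_5-C_5,$$
where $A_5$ and $B_5$ have operator norm at most $\sqrt{21}$. Moreover, $A_5A_5^\top\succeq I$ and $\|C_5\|^2\le5\ell$. Let $Z$ be square of order $p=21\ell$, and take $k_5=\ell$.

*The first four constraints.* In $\mathbb R^{21}=\mathbb R^{10}\oplus\mathbb R^{11}$, consider four subspaces: the two summands and the graphs of $J_0:y\mapsto(y,0)$ and $J_1:y\mapsto(0,y)$. A matrix that preserves all four has the form $\operatorname{diag}(S,S')$ with $S'J_i=J_iS$. These equations make $S'$ a Toeplitz matrix whose first and last rows vanish off the diagonal. So the whole matrix is a multiple of the identity.

Choose fixed integer matrices $a_q$, of full row rank, and $b_q$ such that the $q$th subspace is both the kernel of $a_q$ and the range of $b_q$. For $q\le4$, put $A_q=a_q\otimes I_\ell$, $B_q=b_q\otimes I_\ell$, $C_q=0$ and $k_q=0$. The operator norms are bounded by an absolute $\omega$, and $\nu\le5\ell\le p$.

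On $21\times21$ matrices, the map $z\mapsto(a_qzb_q)_{q\le4}$ has kernel $\mathbb RI$. So each entry of $z-z_{11}I$ is a fixed linear combination of the entries of the $a_qzb_q$. The same identities hold for the $\ell\times\ell$ blocks of $Z$. Writing $V$ for the first diagonal block, (A.3) gives

$$\tau_0(Z-I_{21}\otimes V)\lesssim\sum_{q\le4}\tau_0(E_q(Z)). \tag{A.9}$$

*The two cases.* If $x$ is a Boolean solution, then $Z=I_{21}\otimes D(x)$ solves the rank system and $\|Z\|^2\le p$.

In the other case, take any $Z$ and put $e=\sum_q\tau_{k_q}(E_q(Z))$. By (A.9) and (A.3), $\tau_\ell(H(V))\lesssim e$. The same bound holds for the submatrix $\operatorname{diag}(V,V-I)$. This submatrix has $\ell$ singular values of size at least $1/2$, because
$$[I,-I]\operatorname{diag}(V,V-I)[I,I]^\top=I.$$
Hence $\tau_0(\mathcal E(V))\lesssim e$ by (A.4).

Lemma 3.3 now gives a Boolean $x$ with $\tau_0(V-D(x))\lesssim e$. Since also $\tau_0(\Phi(V))\lesssim e$, we obtain

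$$\gamma\ell\le\tau_0(D(\Gamma x-g))\lesssim e.$$

This is (ii). ∎

### A.V Proofs of Theorem 2.2 and Corollary 2.3

**Proof of Theorem 2.2.** Adding independent scalar predictors with zero coefficients changes neither $\kappa(\Sigma)$ nor any $\mathcal R_K$. So we may take $Q=5$.

Apply Lemma 3.1 to the systems of Lemma 3.4, with $h=\theta=\lfloor(\kappa/50)^{1/2}/\omega\rfloor$. Then $\kappa(\Sigma)\le\kappa$ and $\mathcal R(0)\le6h^4K\le\kappa^2K$. In case (i), $\mathcal R_K\le K$.

In case (ii), take $r=\lfloor cK\rfloor$. Lemma 3.1(c) and (3.1) give

$$c_1K\le5(r+r')+15\omega^2\mathcal R_{K+r}/h^2\le5cK+c_2(K+\mathcal R_{K+r})/h^2,$$

where $c_2$ is an absolute constant. If $c$ is small enough and $\kappa\ge1/c$, both $5c$ and $c_2/h^2$ are at most $c_1/4$. Hence $\mathcal R_{K+r}\ge c_1h^2K/(2c_2)$. Since $\kappa\lesssim h^2$, this exceeds $c\kappa K$ after decreasing $c$.

An algorithm with the stated guarantee would distinguish the two cases, because $\mathcal R(L)$ can be evaluated exactly. ∎

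**Proof of Corollary 2.3.** For the model just constructed, generate
$$X=\Sigma(B^\top\zeta+\zeta'/h),\qquad Y=MX,$$
where $\zeta$ and $\zeta'$ consist of independent random signs. Any extra predictors are further independent signs. Then $X$ is rational and has covariance $\Sigma$.

For fixed $Q$ and $\kappa$, the norms of $X$ and $M$ are $O(N^{1/2})$, and the smallest eigenvalue of $\Sigma$ is bounded below. So all sufficiently large instances belong to the stated class.

Run the estimator with $n=\lceil(2N^a)^{1/b}\rceil$. Accept if its output satisfies the rank bounds and $\mathcal R(\hat L)\le c\kappa K$. In case (i), this happens with probability at least $2/3$. In case (ii), it never happens. ∎

### A.VI Proof of Theorem 2.4

**(a)** In the systems of Lemma 3.4, the equation $A_1ZB_1=0$, followed by the trivial equation $0\cdot Z\cdot I=0$, is a chain of length one. Apply Lemma 3.2 to this chain and the other four constraints, with $h=\lfloor\{\kappa/(32\omega^2)\}^{1/4}\rfloor$. Then $\kappa(\Sigma)\le\kappa$.

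In case (i), $\mathcal R_K\le K$. In case (ii), (3.1) gives
$$c_1K\le4r+20\omega^4\mathcal R_{K+r}/h^2.$$
For $r=\lfloor cK\rfloor$ and small $c$, this implies $\mathcal R_{K+r}>c\kappa^{1/2}K$.

**(b)** We reduce from the clique problem (Karp, 1972). Detecting a clique through linear dependence among the columns of an incidence matrix is an idea found in McCormick (1983).

Let $k\ge3$ be the clique size. By taking $k$ copies of the vertex set, we may assume that the vertices are divided into $k$ classes and that edges join different classes only. Let the graph have $m$ edges, and assume $m\ge b=\binom k2$. Orient each edge toward the higher class. We use four matrices:

- $G$ is the oriented vertex–edge incidence matrix.
- $H$ is the $b\times m$ zero–one matrix recording which pair of classes each edge joins.
- $\Omega$ is the orthogonal projection onto the kernel of the oriented incidence matrix of the complete graph on the $k$ classes. It has rank $b-k+1$.
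- $T=\operatorname{diag}(1,\dots,m)$.

Let $Z$ consist of four $m\times b$ blocks $Z_{ij}$. The three rank constraints are

$$Z_{12}=0,\qquad[I,-I]\,Z\,[I,I]^\top=0,\qquad\operatorname{rank}([T,I]Z)\le b.$$

The chain has length two:

$$Z_{21}=0,\qquad[0,G]\,Z\operatorname{diag}(I,\Omega)=0,\qquad[H,0]\,Z=[I,0].$$

*A clique gives a solution.* Let $V$ be the $m\times b$ zero–one matrix selecting the edge of the clique for each pair of classes. Then $HV=I$, $GV\Omega=0$, and $[TV,V]$ has rank $b$. So $Z=\operatorname{diag}(V,V)$ satisfies all six conditions, and $\|Z\|^2\le2m$. In particular, if the chain is inconsistent, we may answer at once that there is no clique.

*An approximate solution gives a clique.* Write $\lesssim_m$ for an inequality up to a fixed polynomial in $m$. Suppose that all six residuals in Lemma 3.2(b), with $r=0$, are at most $\eta$, a sufficiently small inverse polynomial in $m$. Put $V=Z_{11}$. Then $\|Z-\operatorname{diag}(V,V)\|\lesssim\eta$, and hence

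$$\delta_b([TV,V])\lesssim_m\eta,\qquad\|GV\Omega\|\lesssim_m\eta,\qquad\|HV-I\|\le\eta.$$

The last bound shows that $V$ has rank $b$ and $\|V^+\|_{\rm op}\lesssim_m1$. Let $P=VV^+$.

By the first bound, some orthogonal projection $P'$ of rank $b$ satisfies $\|(I-P')[TV,V]\|\lesssim_m\eta$. Multiplying each block by $V^+$ shows that $\|(I-P')P\|$ and $\|(I-P')TP\|$ are $\lesssim_m\eta$. Since $P$ and $P'$ have equal rank, $\|P-P'\|\lesssim_m\eta$. It follows that $\|(I-P)TP\|\lesssim_m\eta$, and by symmetry $\|TP-PT\|\lesssim_m\eta$.

The entries of $TP-PT$ are $(i-j)P_{ij}$. So $P$ is within distance $\lesssim_m\eta$ of its diagonal part, and hence of a diagonal projection $P_S$. For small $\eta$, the edge set $S$ has exactly $b$ elements.

The range of $V\Omega$ has codimension $k-1$ in the range of $P$, and $\|Gy\|\lesssim_m\eta\|y\|$ on it. Therefore $\sigma_k(GP_S)\lesssim_m\eta$.

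Every nonzero singular value of $GP_S$ is at least $1/(m+1)$. Indeed, on a connected component with $v\le m+1$ vertices, a unit vector with zero sum has two entries that differ by at least $v^{-1/2}$. The Cauchy–Schwarz inequality along a path between them gives the bound. Thus $GP_S$ has rank at most $k-1$ when $\eta$ is small.

If the components of $S$ have $v_i\ge2$ vertices, then
$$\sum_i(v_i-1)\le k-1,\qquad\sum_i\binom{v_i}2\ge|S|=\binom k2.$$
This is possible only if $S$ is a single clique on $k$ vertices.

*Conclusion.* Apply Lemma 3.2 with $J=2$. Here $N=O(m)$ and $\omega\lesssim_m1$. So there is a fixed polynomial $f$ such that $\kappa(\Sigma)\le f(m)h^6$ and

$$\mathcal R_K\le2m\ \text{ if there is a clique},\qquad\mathcal R_K\ge h^2/f(m)\ \text{ otherwise}.$$

Take $h$ to be a sufficiently large fixed power of $m$. Then $2mN^a\{f(m)h^6\}^{1/3-\epsilon}<h^2/f(m)$, and an algorithm with the stated guarantee would decide the clique problem in polynomial time. ∎
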